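\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\Id}{\operatorname{Id}}

\title{\bf Sharp Sobolev Norm Rates for Regularized Least Squares with Operator-Valued Kernels:\\ A Phase Transition at Embedding Exponent One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact worst-case learning rate of ridge regression with a bounded operator-valued kernel, in all norms interpolating between $L_2$ and the hypothesis space and including the misspecified case. The kernel need not be trace class, compact or of product form. For smoothness $\beta\le2$, capacity exponent $p<1$ and embedding exponent $\alpha$, the squared $\gamma$-norm error is of order $n^{-(\beta-\gamma)/\max\{\alpha,\beta+p\}}$, except when $\beta+p\le\alpha<1/2$, where it is of order $(\log n/n)^{(\beta-\gamma)/\alpha}$. This extends and sharpens the main theorem of Li, Meunier, Mollenhauer and Gretton (2024). In the exceptional range we construct a kernel for which no choice of the regularization parameter avoids the logarithm, even without noise. The loss is due to the algorithm: averaging the ridge estimator over half-samples removes it and is minimax optimal in every regime. Since the empirical covariance need not converge in operator norm, the proofs work with the Hoeffding decomposition of the estimator.
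\end{abstract}

\section{Introduction}

Learning rates for kernel ridge regression with infinite-dimensional outputs are well understood for two families of kernels: trace class kernels, and products of a scalar kernel with a fixed operator. This paper treats all bounded kernels. Let $(x_i,y_i)_{i=1}^n$ be independent copies of a pair $(X,Y)$ with law $P$ on $E\times\cY$, where $\cY$ is a Hilbert space. To estimate $F_*(x):=\E[Y\mid X=x]$, the regularized least-squares (RLS) algorithm returns
\begin{equation}\label{eq:rls}
\hat F_\lambda:=\operatorname*{argmin}_{F\in\cG}\ \frac1n\sum_{i=1}^n\|y_i-F(x_i)\|_\cY^2+\lambda\|F\|_\cG^2 ,
\end{equation}
where $\cG$ is the vector-valued reproducing kernel Hilbert space (vRKHS) of an operator-valued kernel $K$. We measure the error in norms $\|\cdot\|_\gamma$ that run from $L_2$ at $\gamma=0$ to $\cG$ at $\gamma=1$.

\paragraph{Relevant applications.} A product kernel $k(x,x')T$ makes all output directions share one notion of similarity between inputs. This excludes multitask models in which tasks use different features or length scales. It also excludes functional regression models in which the response at a location depends on the input near that location. The natural kernels for such problems are typically not trace class either. See \citet{kadri} and \citet{yangshi} for operator-valued kernels in functional regression and operator learning.

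\paragraph{Related work.} Our starting point is Theorem~3 of \citet{li}. For product kernels with eigenvalue exponent $p$ and embedding exponent $\alpha$, and targets of smoothness $\beta$, it bounds the squared $\gamma$-norm error with high probability by a multiple of
\begin{equation}\label{eq:old}
n^{-\frac{\beta-\gamma}{\beta+p}}\quad\text{if }\beta+p>\alpha,\qquad\qquad
\Big(\frac{\log^\theta n}{n}\Big)^{\frac{\beta-\gamma}{\alpha}}\quad\text{if }\beta+p\le\alpha,
\end{equation}
for any $\theta>1$. The first rate is shown to be optimal, and the second regime is left open. \citet{meunier} extend these rates to spectral algorithms for the same kernels. Section~\ref{sec:related} gives a fuller comparison.

\paragraph{Contributions of this work.}
\begin{itemize}
\item \textbf{\textit{Arbitrary kernels.}} The rates \eqref{eq:old} hold for every bounded operator-valued kernel, with $\theta=1$ allowed. For product kernels our conditions follow from those of \citet{li}. Bounds in expectation need only a bounded conditional variance (Theorem~\ref{th:upper}).
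\item \textbf{\textit{A phase transition.}} In the regime $\beta+p\le\alpha$, the exact worst-case rate of RLS has $\theta=0$ if $\alpha\ge1/2$ and $\theta=1$ if $\alpha<1/2$ (Theorems~\ref{th:upper} and~\ref{th:lower}). The lower bound holds even if $\lambda$ is chosen with knowledge of both the sample and $F_*$.
\item \textbf{\textit{An optimal modification.}} Averaging RLS over half-samples gives $\theta=0$ for every $\alpha$, with explicit constants and for every $n\ge2$ (Theorem~\ref{th:bag}). No learning method does better over this class of kernels.
\item \textbf{\textit{Proof technique.}} We replace operator-norm concentration, which is false in this generality, by an inequality between the population covariance, the empirical covariance and the degree in the Hoeffding decomposition (Lemma~\ref{lm:compare}).
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
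 & Kernel & Algorithm & $\theta$ when $\beta+p\le\alpha$\\\hline
\citet{cdv} & trace class & RLS & regime not covered\\
\citet{fs} & scalar & RLS & any $\theta>1$\\
\citet{li} & product & RLS & any $\theta>1$\\\hline
This work, $\alpha\ge1/2$ & any bounded & RLS & $0$, sharp for all methods\\
This work, $\alpha<1/2$ & any bounded & RLS & $1$, sharp for RLS\\
This work, all $\alpha$ & any bounded & averaged RLS & $0$, sharp for all methods\\\hline
\end{tabular}
\caption{The power of the logarithm in \eqref{eq:old}. Sharpness refers to the worst case over kernels with given exponents.}
\end{table}

\paragraph{Organisation of this paper.} Sections~\ref{sec:prelim} and~\ref{sec:interp} set up the notation and the interpolation spaces. Upper and lower rates are stated in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:example} gives an example, and Section~\ref{sec:related} discusses earlier work. All proofs are in the appendices.

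\section{Mathematical Preliminaries}\label{sec:prelim}

Let $E$ be a measurable space, $\pi$ the law of $X$, and $\cY$ a separable real Hilbert space. We assume $\E\|Y\|_\cY^2<\infty$. The symbol $\preceq$ denotes the order of quadratic forms.

\textbf{Vector-valued RKHS:} A vRKHS is a Hilbert space $\cG$ of functions $E\to\cY$ whose evaluations $K_x^*:F\mapsto F(x)$ are bounded. Its kernel is $K(x,x')=K_x^*K_{x'}$ \citep{carmeli}. We assume throughout that
\begin{enumerate}
\item $\cG$ is separable;
\item every $F\in\cG$ is measurable;
\item $\|K(x,x)\|_{\cY\to\cY}\le\kappa^2$ for $\pi$-almost all $x$.
\end{enumerate}

\textbf{Covariance operators:} Let $I_\pi:\cG\to L_2(\pi;\cY)$ send $F$ to its equivalence class $[F]$, and put
\[
C:=I_\pi^*I_\pi,\qquad L:=I_\pi I_\pi^*,\qquad \hat C:=\frac1n\sum_{i=1}^nK_{x_i}K_{x_i}^* .
\]
These operators are positive semidefinite and have norm at most $\kappa^2$. They need not be compact. We abbreviate $C_\lambda:=C+\lambda\Id$ and $\hat C_\lambda:=\hat C+\lambda\Id$.

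\textbf{Vector-valued regression:} The solution of \eqref{eq:rls} and its population version are
\[
\hat F_\lambda=\hat C_\lambda^{-1}\,\frac1n\sum_{i=1}^nK_{x_i}y_i,\qquad F_\lambda:=C_\lambda^{-1}I_\pi^*F_* .
\]

\textbf{Leverage:} The usual effective dimension $\operatorname{tr}(CC_\lambda^{-1})$ may be infinite. We use an operator-norm version of the ridge leverage score \citep{alaoui} in its place:
\[
\Lambda_\lambda(x):=\|K_x^*C_\lambda^{-1}K_x\|_{\cY\to\cY}=\sup\big\{\|F(x)\|_\cY^2:\ \langle F,C_\lambda F\rangle_\cG\le1\big\}.
\]
This function is measurable because $\cG$ is separable.

\section{Approximation of $F_*$ in Interpolation Spaces}\label{sec:interp}

The following definition is that of \citet{yangshi}. For $K=k\Id_\cY$ it gives the spaces of \citet{li}, with the same norms.

\begin{defn}[Interpolation space]
For $\gamma\ge0$, let $[\cG]^\gamma:=\{L^{\gamma/2}h:h\in(\ker L)^\perp\}$, with norm $\|L^{\gamma/2}h\|_\gamma:=\|h\|_{L_2(\pi;\cY)}$.
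\end{defn}

Thus $[\cG]^1$ is the image of $\cG$ in $L_2(\pi;\cY)$, and the condition $F_*\in[\cG]^\beta$ with $\beta<1$ allows misspecification. Let $0\le\gamma\le1$. The polar decomposition $I_\pi=WC^{1/2}$ gives $[F]=L^{\gamma/2}WC^{(1-\gamma)/2}F$. Since $u^{1-\gamma}\le\lambda^{-\gamma}(u+\lambda)$ for $u\ge0$, we obtain
\begin{equation}\label{eq:transfer}
\|[F]\|_\gamma^2\le\langle F,C^{1-\gamma}F\rangle_\cG\le\lambda^{-\gamma}\|C_\lambda^{1/2}F\|_\cG^2,\qquad F\in\cG .
\end{equation}
The first inequality is an equality when $C$ is injective.

\section{Upper Learning Rates}\label{sec:upper}

Let $0<p\le\alpha\le1$ and let $D,A,B,\sigma,R$ be positive constants. We use the following conditions.
\begin{enumerate}\setcounter{enumi}{3}
\item For all $\lambda>0$,
\begin{equation}\E\,\Lambda_\lambda(X)\le D\lambda^{-p}.\tag{CAP}\end{equation}
\item For all $\lambda>0$ and $\pi$-almost all $x$,
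\begin{equation}\Lambda_\lambda(x)\le A^2\lambda^{-\alpha}.\tag{EMB}\end{equation}
\item The target lies in $[\cG]^\beta$ and
\begin{equation}\|F_*\|_\beta\le B.\tag{SRC}\end{equation}
\item Almost surely,
\begin{equation}\E\big[\|Y-F_*(X)\|_\cY^2\mid X\big]\le\sigma^2.\tag{VAR}\end{equation}
\item For the bound in probability only: almost surely and for all integers $\ell\ge2$,
\begin{equation}\E\big[\|Y-F_*(X)\|_\cY^\ell\mid X\big]\le\tfrac12\ell!\,\sigma^2R^{\ell-2}.\tag{MOM}\end{equation}
\end{enumerate}

Every bounded kernel satisfies (CAP) and (EMB) with $p=\alpha=1$. By \eqref{eq:transfer} and separability, (EMB) holds whenever $[\cG]^\alpha$ embeds into $L_\infty(\pi;\cY)$ with norm at most $A$.

For $K=k\Id_\cY$, the operator $K_x^*C_\lambda^{-1}K_x$ is the scalar leverage of $k$ times the identity. Hence $\E\Lambda_\lambda(X)$ is the effective dimension of $k$, and (CAP) and (EMB) follow from the eigenvalue decay and embedding assumptions of \citet[Lemma~10]{li}. For $K=kT$ the same holds after replacing $\lambda$ by $\lambda/\|T\|$. For trace class kernels, $\E\Lambda_\lambda(X)\le\operatorname{tr}(CC_\lambda^{-1})$, so (CAP) also follows from the capacity condition of \citet{cdv}.

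\begin{theo}[Upper learning rates]\label{th:upper}
Assume \textup{(CAP)}, \textup{(EMB)}, \textup{(SRC)} and \textup{(VAR)}, with $0\le\gamma\le1$ and $\gamma<\beta\le2$. Choose
\begin{enumerate}
\item $\lambda_n=\Theta\big(n^{-1/(\beta+p)}\big)$ if $\beta+p>\alpha$;
\item $\lambda_n=\big(600A^2/n\big)^{1/\alpha}$ if $\beta+p\le\alpha$ and $\alpha\ge1/2$;
\item $\lambda_n=\big(200A^2\log n/(\alpha n)\big)^{1/\alpha}$ if $\beta+p\le\alpha<1/2$.
\end{enumerate}
There are $J$ and $n_0$, depending only on the constants and exponents in the assumptions and in the choice of $\lambda_n$, such that for all $n\ge n_0$ and $\lambda\in[\lambda_n,1]$,
\[
\E\big\|[\hat F_\lambda]-F_*\big\|_\gamma^2\le J\lambda^{\beta-\gamma}.
\]
If \textup{(MOM)} holds too, then for each such $n$ and $\lambda$ and each $\tau\ge1$, with probability at least $1-3e^{-\tau}$,
\[
\big\|[\hat F_\lambda]-F_*\big\|_\gamma^2\le J\Big(\tau^2+\frac{e^\tau}{n\lambda^\alpha}\Big)\lambda^{\beta-\gamma}.
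\]
\end{theo}

\begin{rem}[Recovering the product case]
The regularization sequences of \citet[Theorem~3]{li} are admissible here for large $n$, and they satisfy $n\lambda^\alpha\to\infty$. For fixed $\tau$ and large $n$, the last bound is then at most $2J\tau^2\lambda^{\beta-\gamma}$, which is their statement. We use neither boundedness of $F_*$ nor an $L_q$-embedding.
\end{rem}

\subsection{Rates for the half-sample average}

Let $m:=\lfloor n/2\rfloor$. For $I\subseteq\{1,\dots,n\}$ with $|I|=m$, let $\hat F^I_\lambda$ be the RLS estimator computed from the $m$ observations indexed by $I$. Define
\[
\bar F_\lambda:=\binom nm^{-1}\sum_{|I|=m}\hat F_\lambda^I .
\]
This is subsample aggregation in the sense of \citet{by}. It uses no knowledge of $\pi$.

\begin{theo}[Rates without a logarithm]\label{th:bag}
Assume \textup{(CAP)}, \textup{(EMB)}, \textup{(SRC)} and \textup{(VAR)}, with $0\le\gamma\le1$ and $\gamma<\beta\le2$. For every $n\ge2$ and $\lambda_n:=\max\{n^{-1/(\beta+p)},(30A^2/(\alpha n))^{1/\alpha}\}$,
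\[
\E\big\|[\bar F_{\lambda_n}]-F_*\big\|_\gamma^2\le(9B^2+192\sigma^2D)\,\lambda_n^{\beta-\gamma}=O\Big(n^{-\frac{\beta-\gamma}{\max\{\alpha,\beta+p\}}}\Big).
\]
\end{theo}

\begin{rem}[Number of subsamples]\label{rem:bags}
The same rate holds for an average over $b\ge1+\kappa^2/\lambda_n$ half-samples drawn independently and uniformly; see Appendix~\ref{app:bag}. Polynomially many RLS problems therefore suffice.
\end{rem}

\section{Lower Bound}\label{sec:lower}

For $\beta+p>\alpha$ and $p<1$, optimality follows from a known result. Suppose that $K=k\Id_\cY$ and that the eigenvalues of $k$ are of exact order $i^{-1/p}$. Then \citet[Theorem~5]{li} show that, for every learning method and all large $n$, some distribution satisfying (SRC) and (MOM) forces a squared $\gamma$-norm error of order at least $n^{-(\beta-\gamma)/(\beta+p)}$ with probability at least $1/2$. A translation-invariant kernel on the circle with these eigenvalues and uniform $\pi$ has constant leverage. It therefore satisfies (CAP), as well as (EMB) for every $\alpha\in[p,1]$.

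The next theorem covers the remaining regime.

\begin{theo}[Lower learning rates]\label{th:lower}
Let $0<p<\alpha\le1$, let $\pi$ be uniform on $E=[0,1)$, and let $\cY=\ell_2$. There is a kernel satisfying assumptions 1--3, \textup{(CAP)} and \textup{(EMB)}, with $\kappa=2$, $D=16\alpha/p$ and $A=4$, that has the following property.

Let $0\le\gamma<\beta\le\alpha-p$ and $B>0$. Let $\mathcal P$ be the set of distributions with marginal $\pi$ that satisfy \textup{(SRC)} and $Y=F_*(X)$. There is $J>0$ such that for all sufficiently large $n$:
\begin{enumerate}
\item For every learning method $\hat F$ there is $P\in\mathcal P$ such that, with probability at least $1/4$,
\[\|[\hat F]-F_*\|_\gamma^2\ge Jn^{-\frac{\beta-\gamma}\alpha}.\]
\item If $\alpha<1/2$, there is $P\in\mathcal P$ such that, with probability at least $1/2$,
\[\inf_{\lambda>0}\|[\hat F_\lambda]-F_*\|_\gamma^2\ge J\Big(\frac{\log n}n\Big)^{\frac{\beta-\gamma}\alpha}.\]
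\end{enumerate}
\end{theo}

Part~1 is the standard two-point argument with an unobserved spike, included for completeness. Part~2 is the main lower bound. Its proof shows that when $\lambda^\alpha$ is below a small multiple of $\log n/n$, the error exceeds the minimax rate by a positive power of $n$. The kernel also satisfies $\sup_x\|F(x)\|_\cY\le4\|[F]\|_\alpha$, so the effect does not come from our weaker form of the embedding condition.

The idea is that, with infinitely many output directions, $\cG$ can contain for each typical sample a function that vanishes on that sample and has a comparatively large $L_2$ norm. We arrange that adding this function lowers the $\cG$-norm of the fit, so RLS adds it. The amount added solves a three-term recurrence. The resulting damping is governed by $\sum_kk^{-1/(2\alpha)}$, which is finite exactly when $\alpha<1/2$.

Taken together, the results show that for $p<1$ the minimax rate, in the worst case over kernels with exponents $(p,\alpha)$, is $n^{-(\beta-\gamma)/\max\{\alpha,\beta+p\}}$. The half-sample average always attains it. RLS attains it \emph{if and only if} $\beta+p>\alpha$ or $\alpha\ge1/2$. An individual kernel may allow faster rates. In particular, we do not claim that the logarithm is needed for product kernels.

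\section{Example: Sobolev Spaces with Task-dependent Features}\label{sec:example}

Let $\Omega\subset\mathbb R^d$ be a bounded domain with smooth boundary. Let $h_j:E\to\Omega$, $j\in\mathbb N$, be measurable maps such that the densities of the $h_j(X)$ are bounded above and away from zero, uniformly in $j$. For $s\ge0$, let $\cW^s$ be the space of $\ell_2$-valued functions
\[
F=(f_j\circ h_j)_{j\in\mathbb N}\qquad\text{with}\qquad\|F\|_{\cW^s}^2:=\sum_j\|f_j\|^2_{W^{s,2}(\Omega)}<\infty .
\]
Fix an integer $r>d/2$. Let $\cG$ be $\cW^r$, with continuous representatives $f_j$, under any equivalent Hilbert norm. For instance, adding $\sum_j\|f_{j+1}-f_j\|^2_{W^{r,2}}$ to the squared norm couples neighbouring tasks.

\begin{cor}[Sobolev rates]\label{cor:sob}
Let $0\le s'<s\le r$ and $\|F_*\|_{\cW^s}\le B$, and assume \textup{(VAR)}. For $\lambda_n=n^{-r/(s+d/2)}$,
\[\E\|[\hat F_{\lambda_n}]-F_*\|^2_{\cW^{s'}}=O\big(n^{-\frac{s-s'}{s+d/2}}\big).\]
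\end{cor}

This is the classical optimal rate for a single task.

The example also shows why operator concentration is unavailable. Suppose that the $h_j(X)$ are independent, and fix a smooth bump function supported in a small ball of $\Omega$. For every $n$, almost surely some task $j$ has no observation in that ball. Placing the bump in coordinate $j$ gives an $F$ with $\langle F,\hat CF\rangle_\cG=0$ and $\langle F,CF\rangle_\cG\ge c\|F\|_\cG^2$, where $c>0$ does not depend on $n$. Hence $\|\hat C-C\|\ge c$ almost surely for all $n$.

\section{Related Work}\label{sec:related}

\citet{cdv} obtain capacity-dependent rates for trace class kernels in the well-specified case. For scalar kernels, \citet{fs} prove \eqref{eq:old} for bounded targets, and \citet{zhang} remove the boundedness assumption. \citet{li} and \citet{meunier} pass to product kernels through the tensor structure of $\cG$. All of these proofs rely on concentration of a trace class covariance operator. Under a uniform bound on the outputs, truncated estimators can attain the $L_2$ rate $n^{-\beta/(\beta+p)}$ for small $\beta$ too \citep{jun}. This does not conflict with Theorem~\ref{th:lower}, whose targets are not uniformly bounded in $n$.

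Without a trace condition, \citet{kadri} and \citet{park} give guarantees for RLS that do not use a capacity assumption. \citet{yangshi} analyse stochastic gradient descent for general Mercer operator-valued kernels, including misspecification; their capacity assumption is a trace condition. For scalar outputs, \citet{mr} avoid concentration by an exchangeability argument and obtain well-specified bounds in expectation. To our knowledge, the transition at $\alpha=1/2$ and its removal by averaging have not been described before.

Several ideas in the proofs come from elsewhere. The orthogonal decomposition and the variance formula for U-statistics are due to \citet{hoeffding}. Treating a random matrix as a deterministic operator on a space graded by degree is the Fock space approach to matrix concentration; see \citet{bandeira} for a recent development. The weighted energy estimate in Lemma~\ref{lm:stable} follows the method of \citet{agmon}. The observation that bagging damps high-order terms appears in \citet{buja} and \citet{friedman}.

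\appendix
\section*{Appendices}

Appendices~\ref{app:upper}, \ref{app:bag} and~\ref{app:lower} prove Theorems~\ref{th:upper}, \ref{th:bag} and~\ref{th:lower}. Appendix~\ref{app:sob} proves Corollary~\ref{cor:sob}, and Appendix~\ref{app:aux} states the concentration inequality that we use.

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

\paragraph{Structure of the proof.} The bias is handled by spectral calculus. For the variance, we view $\hat C$ as one operator on the space of square integrable $\cG$-valued functions of the sample. It is close to $C$ on functions of low Hoeffding degree, and this controls a Neumann expansion up to an exponentially small remainder. A crude bound on the inverse acting on this remainder costs a logarithm. For $\alpha\ge1/2$ we bound that inverse by a constant.

\subsection{Bounding the Bias}

We have $F_*-[F_\lambda]=\lambda(L+\lambda\Id)^{-1}F_*$, and $\lambda u^a/(u+\lambda)\le\lambda^a$ for $u\ge0$ and $0\le a\le1$. Hence (SRC) gives
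\begin{equation}\label{eq:bias}
\|F_*-[F_\lambda]\|_\gamma^2\le B^2\lambda^{\beta-\gamma},\qquad0\le\gamma\le\beta\le2 .
\end{equation}
Together with \eqref{eq:transfer}, this shows that every $F\in\cG$ satisfies
\begin{equation}\label{eq:split}
\|[F]-F_*\|_\gamma^2\le2\lambda^{-\gamma}\Big(B^2\lambda^\beta+\|C_\lambda^{1/2}(F-F_\lambda)\|_\cG^2\Big).
\end{equation}

\subsection{Bounding the Variance}

Define
\[
\Sigma:=C_\lambda^{-1/2}\hat C_\lambda C_\lambda^{-1/2},\qquad Z:=\Id-\Sigma,\qquad
\xi:=\frac1n\sum_{i=1}^nC_\lambda^{-1/2}\big(K_{x_i}(y_i-F_\lambda(x_i))-\lambda F_\lambda\big).
\]
The formula for $\hat F_\lambda$ gives
\begin{equation}\label{eq:normal}
\hat C_\lambda(\hat F_\lambda-F_\lambda)=C_\lambda^{1/2}\xi,\qquad\text{that is,}\qquad C_\lambda^{1/2}(\hat F_\lambda-F_\lambda)=\Sigma^{-1}\xi .
\end{equation}
The summands of $\xi$ are centred, because $\E K_X(Y-F_\lambda(X))=I_\pi^*F_*-CF_\lambda=\lambda F_\lambda$. By (VAR), (CAP), (EMB) and \eqref{eq:bias} with $\gamma=0$,
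\begin{equation}\label{eq:xi}
\E\|\xi\|_\cG^2\le\frac1n\E\Big[\Lambda_\lambda(X)\big(\sigma^2+\|F_*(X)-F_\lambda(X)\|_\cY^2\big)\Big]
\le\frac{\sigma^2D\lambda^{-p}+A^2B^2\lambda^{\beta-\alpha}}n=:\cV_n .
\end{equation}

In the next four lemmas, norms and inner products without a subscript are those of $\mathbb H:=L_2(P^n;\cG)$ or of $L_2(P^n;\cY)$, so they include an expectation over the sample. On either space, let $\sE_i$ integrate out the $i$th observation. The $\sE_i$ are commuting orthogonal projections. Put
\[
\sQ_i:=\Id-\sE_i,\qquad\sN:=\sum_{i=1}^n\sQ_i,\qquad\sN_i:=\sN-\sQ_i .
\]
Every $w$ has an orthogonal decomposition $w=\sum_{k=0}^nw_k$ with $\sN w_k=kw_k$. We say that $w$ has \emph{degree at most $t$} if $w_k=0$ for $k>t$. For example, $\xi=\xi_1$.

The operators $C$, $\hat C$, $\Sigma$ and $Z$ act on $\mathbb H$ sample by sample, as bounded self-adjoint operators. Functions of $C$ are deterministic, so they commute with every $\sE_i$. Write $K_i^*w:=w(x_i)$ for the evaluation of the random function $w$ at $x_i$. The operator $K_i^*$ depends only on the $i$th observation. It therefore commutes with $\sE_j$ for $j\ne i$, and hence with every function of $\sN_i$. We have $\langle w,\hat Cw\rangle=\frac1n\sum_i\|K_i^*w\|^2$, and we define
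\[
a(w)^2:=\frac1n\sum_{i=1}^n\|K_i^*\sE_iw\|^2,\qquad b(w)^2:=\frac1n\sum_{i=1}^n\|K_i^*\sQ_iw\|^2 .
\]

\begin{lma}\label{lm:ab}
Let $\mu_1,\dots,\mu_n>0$ and $w\in\mathbb H$, and put $\rho(w):=\sum_{k=1}^n\frac{A^2k}{n\mu_k^\alpha}\langle w_k,C_{\mu_k}w_k\rangle$. Then
\[
0\le\langle w,Cw\rangle-a(w)^2\le\rho(w)\qquad\text{and}\qquad b(w)^2\le\rho(w).
\]
\end{lma}

\begin{proof}
Condition (EMB) says that $K_xK_x^*\preceq A^2\mu^{-\alpha}C_\mu$ for almost all $x$. Integrating gives $C\preceq A^2\mu^{-\alpha}C_\mu$. Since $\sE_iw$ is independent of $x_i$, we have $\|K_i^*\sE_iw\|^2=\langle w,C\sE_iw\rangle$. Averaging over $i$ yields
\[
\langle w,Cw\rangle-a(w)^2=\frac1n\langle w,C\sN w\rangle=\sum_k\frac kn\langle w_k,Cw_k\rangle\in[0,\rho(w)].
\]
Next, $\sQ_iw_0=0$. For $k\ge1$, the vector $\sQ_iw_k$ lies in the eigenspace of $\sN_i$ with eigenvalue $k-1$, and so does $K_i^*\sQ_iw_k$. For fixed $i$ these vectors are therefore orthogonal, and
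\[
\|K_i^*\sQ_iw\|^2=\sum_{k\ge1}\|K_i^*\sQ_iw_k\|^2\le\sum_{k\ge1}A^2\mu_k^{-\alpha}\langle w_k,C_{\mu_k}\sQ_iw_k\rangle .
\]
Average over $i$ and use $\sum_i\sQ_iw_k=kw_k$.
\end{proof}

Taking all $\mu_k$ equal gives concentration on functions of low degree.

\begin{lma}\label{lm:power}
Let $t\ge1$ be an integer with $n\lambda^\alpha\ge100A^2t$. Then $Z^{t-1}\xi$ has degree at most $t$, and $\|Z^{t-1}\xi\|\le4^{1-t}\|\xi\|$.
\end{lma}

\begin{proof}
Let $w$ have degree at most $t$ and satisfy $\langle w,C_\lambda w\rangle=1$. Taking $\mu_k=\lambda$ in Lemma~\ref{lm:ab} gives $\rho(w)\le1/100$, $a(w)\le1$ and $b(w)\le1/10$. By the triangle inequality, $|\langle w,\hat Cw\rangle^{1/2}-a(w)|\le b(w)$. Hence
\[
|\langle w,(C-\hat C)w\rangle|\le2a(w)b(w)+b(w)^2+\rho(w)\le\tfrac14 .
\]
Since $Z=C_\lambda^{-1/2}(C-\hat C)C_\lambda^{-1/2}$ is self-adjoint, its compression to the functions of degree at most $t$ has norm at most $1/4$.

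Each $K_{x_i}K_{x_i}^*$ commutes with $\sN_i$, and $\sN_i\preceq\sN\preceq\sN_i+\Id$. Thus $Z$ raises the degree by at most one. The vectors $\xi,Z\xi,\dots,Z^{t-1}\xi$ all have degree at most $t$, so each is obtained from the previous one by applying the compression.
\end{proof}

Letting $\mu_k$ grow with $k$ gives a comparison that is valid at all degrees.

\begin{lma}\label{lm:compare}
For $q\in\{\frac12,1\}$, the following inequality holds on $\mathbb H$:
\[
q^{\sN}C\ \preceq\ 4\hat C+q^{\sN}\big(10A^2\sN/n\big)^{1/\alpha}.
\]
\end{lma}

\begin{proof}
Let $w\in\mathbb H$ and $v:=q^{\sN/2}w$. We have $\sN=\sN_i$ on the range of $\sE_i$, and $\sN=\sN_i+\Id$ on the range of $\sQ_i$. Therefore
\[
\sE_iv=q^{\sN_i/2}w-q^{-1/2}\sQ_iv .
\]
The operator $q^{\sN_i/2}$ is a contraction that commutes with $K_i^*$. Applying $K_i^*$, squaring and averaging gives $a(v)^2\le2\langle w,\hat Cw\rangle+4b(v)^2$. Now apply Lemma~\ref{lm:ab} with $\mu_k=(10A^2k/n)^{1/\alpha}$:
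\[
\langle v,Cv\rangle\le2\langle w,\hat Cw\rangle+5\rho(v)\le2\langle w,\hat Cw\rangle+\frac12\langle v,Cv\rangle+\frac12\sum_{k\ge1}\mu_k\|v_k\|^2 .
\]
Rearranging proves the claim.
\end{proof}

The next lemma is the only step that uses $\alpha\ge1/2$.

\begin{lma}\label{lm:stable}
Let $\alpha\ge1/2$ and let $t\ge6$ be an integer with $n\lambda^\alpha\ge100A^2t$. If $h\in\mathbb H$ has degree at most $t$, then $\|\Sigma^{-1}h\|\le16\|h\|$.
\end{lma}

\begin{proof}
Put $w:=\hat C_\lambda^{-1}C_\lambda^{1/2}h$, so that $\Sigma^{-1}h=C_\lambda^{1/2}w$. Let $\psi(k):=\max\{1,k/t\}^2$ and $\delta(k):=\psi(k+1)-\psi(k)$. Since $\sqrt\psi$ is nondecreasing and $(1/t)$-Lipschitz,
\[0\le\delta(k)\le\tfrac2t\sqrt{\psi(k+1)}.\]
Checking separately on the ranges of $\sE_i$ and $\sQ_i$ shows that $\psi(\sN)=\psi(\sN_i+\Id)-\delta(\sN_i)\sE_i$. With $e_i:=\|\psi(\sN_i+\Id)^{1/2}K_i^*w\|\ge\|K_i^*w\|$, we obtain
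\begin{align*}
\langle K_i^*\psi(\sN)w,K_i^*w\rangle&=e_i^2-\langle K_i^*\sE_iw,\delta(\sN_i)K_i^*w\rangle\\
&\ge e_i^2-\frac2t\,e_i\|K_i^*\sE_iw\|\ \ge\ \frac12\|K_i^*w\|^2-\frac2{t^2}\|K_i^*\sE_iw\|^2 .
\end{align*}
Average over $i$, use $a(w)^2\le\langle w,Cw\rangle$, and add $\lambda\langle w,\psi(\sN)w\rangle$ to both sides. This gives
\begin{equation}\label{eq:energy}
\frac12\langle w,\hat Cw\rangle+\lambda\langle w,\psi(\sN)w\rangle-\frac2{t^2}\langle w,Cw\rangle\le\langle\psi(\sN)w,\hat C_\lambda w\rangle=\langle C_\lambda^{1/2}w,h\rangle,
\end{equation}
where the equality uses $\psi(\sN)h=h$.

Because $1/\alpha\le2$, we have $(10A^2k/n)^{1/\alpha}\le\lambda(k/t)^{1/\alpha}\le\lambda\psi(k)$. Lemma~\ref{lm:compare} with $q=1$, followed by \eqref{eq:energy}, yields
\[
\|C_\lambda^{1/2}w\|^2\le4\langle w,\hat Cw\rangle+2\lambda\langle w,\psi(\sN)w\rangle\le8\|C_\lambda^{1/2}w\|\,\|h\|+\frac{16}{t^2}\|C_\lambda^{1/2}w\|^2 .
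\]
The claim follows since $16/t^2\le1/2$.
\end{proof}

\begin{prop}\label{pr:var}
Let $t\ge6$ be an integer with $n\lambda^\alpha\ge100A^2t$. Put $\Gamma:=16$ if $\alpha\ge1/2$, and $\Gamma:=1+\kappa^2/\lambda$ otherwise. Then, almost surely,
\[
\|C_\lambda^{1/2}(\hat F_\lambda-F_\lambda)\|_\cG^2\le4\|\xi\|_\cG^2+\mathcal R,
\]
where $\mathcal R\ge0$ is a random variable with $\E\mathcal R\le\Gamma^24^{1-t}\cV_n$.
\end{prop}

\begin{proof}
For $u>0$ we have $u^{-2}\le4+u^{-2}(2(1-u))^{2(t-1)}$: the first term suffices if $u\ge1/2$, and the second otherwise. For each sample, apply this to the spectrum of $\Sigma$. By \eqref{eq:normal}, the claimed inequality holds with $\mathcal R:=\|\Sigma^{-1}(2Z)^{t-1}\xi\|_\cG^2$.

By Lemma~\ref{lm:power} and \eqref{eq:xi}, the vector $(2Z)^{t-1}\xi$ has degree at most $t$ and squared $\mathbb H$-norm at most $4^{1-t}\cV_n$. If $\alpha\ge1/2$, apply Lemma~\ref{lm:stable} to it. Otherwise use that $\Sigma^{-1}=C_\lambda^{1/2}\hat C_\lambda^{-1}C_\lambda^{1/2}$ has norm at most $1+\kappa^2/\lambda$.
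\end{proof}

\subsection{Learning Rates}

Here $\lesssim$ hides constants of the kind allowed for $J$. Let $\lambda\in[\lambda_n,1]$ and $t:=\lfloor n\lambda^\alpha/(100A^2)\rfloor$. We claim that $t\ge6$ and $\Gamma^2e^{-t}\lesssim1$ for large $n$. By monotonicity in $\lambda$, it suffices to check this at $\lambda=\lambda_n$.
\begin{itemize}
\item In case 1, $t$ grows like a positive power of $n$, and $\Gamma$ grows at most polynomially.
\item In case 2, $t=6$ and $\Gamma=16$.
\item In case 3, $t\ge\frac2\alpha\log n-1$ and $\Gamma^2\lesssim n^{2/\alpha}$.
\end{itemize}
It follows that $\Gamma^24^{1-t}\lesssim(e/4)^t\lesssim(n\lambda^\alpha)^{-1}\lesssim1$. In all three cases we also have $n\lambda^{\beta+p}\gtrsim1$. Hence
\[
\cV_n\lesssim\lambda^\beta\qquad\text{and}\qquad\E\mathcal R\lesssim\frac{\lambda^\beta}{n\lambda^\alpha}\lesssim\lambda^\beta .
\]
Proposition~\ref{pr:var}, \eqref{eq:xi} and \eqref{eq:split} now give the bound in expectation.

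Under (MOM), write $\xi=\xi'+\xi''$ with $\xi':=\frac1n\sum_iC_\lambda^{-1/2}K_{x_i}(y_i-F_*(x_i))$. The summands of $\xi'$ are centred. The $\ell$th moment of their norm is at most $\frac12\ell!\,\sigma^2D\lambda^{-p}(RA\lambda^{-\alpha/2})^{\ell-2}$. By Theorem~\ref{th:bern}, with probability at least $1-2e^{-\tau}$,
\[
\|\xi'\|_\cG^2\le\frac{32\tau^2}n\Big(\sigma^2D\lambda^{-p}+\frac{R^2A^2}{n\lambda^\alpha}\Big)\lesssim\frac{\tau^2\lambda^{-p}}n\lesssim\tau^2\lambda^\beta .
\]
As in \eqref{eq:xi}, $\E\|\xi''\|_\cG^2\le A^2B^2\lambda^\beta/(n\lambda^\alpha)$. By Markov's inequality, $\|\xi''\|_\cG^2+\mathcal R\lesssim e^\tau\lambda^\beta/(n\lambda^\alpha)$ with probability at least $1-e^{-\tau}$. Inserting both bounds into Proposition~\ref{pr:var} and \eqref{eq:split} completes the proof. \qed

\section{Proof of Theorem~\ref{th:bag}}\label{app:bag}

Write $\lambda=\lambda_n$, and use the notation of Appendix~\ref{app:upper} with sample size $m$. Since $m\ge n/3$, we have $m\lambda^\alpha\ge10A^2/\alpha$. Let $w:=\hat F_\lambda^{\{1,\dots,m\}}-F_\lambda\in L_2(P^m;\cG)$ and $\mathcal E:=\langle w,2^{-\sN}C_\lambda w\rangle$.

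\paragraph{Step 1: averaging damps high degrees.} Expanding $\prod_i(\sE_i+\sQ_i)$ and using the symmetry of $w$, we can write
\[w_k=\sum_{S\subseteq\{1,\dots,m\},\,|S|=k}g_k\big((x_i,y_i)_{i\in S}\big),\]
where $g_k$ is symmetric and has mean zero in each observation. Terms indexed by different sets $S$ are orthogonal, also after applying $C_\lambda^{1/2}$. A fixed $k$-subset of $\{1,\dots,n\}$ lies in a fraction $\binom mk/\binom nk\le2^{-k}$ of the $m$-subsets, so its term has this coefficient in $\bar F_\lambda-F_\lambda$. Therefore
\begin{equation}\label{eq:ustat}
\E\|C_\lambda^{1/2}(\bar F_\lambda-F_\lambda)\|_\cG^2=\sum_{k=0}^m\frac{\binom mk}{\binom nk}\|C_\lambda^{1/2}w_k\|^2\le\mathcal E .
\end{equation}

\paragraph{Step 2: bounding $\mathcal E$.} Since $\alpha k\le2^{\alpha k}$, we have $2^{-k}(10A^2k/m)^{1/\alpha}\le2^{-k}(\alpha k)^{1/\alpha}\lambda\le\lambda$ for all $k$. Lemma~\ref{lm:compare} with $q=1/2$ thus gives $2^{-\sN}C_\lambda\preceq4\hat C_\lambda$. By \eqref{eq:normal} and $\xi=\xi_1$,
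\begin{equation}\label{eq:bagenergy}
\tfrac14\mathcal E\le\langle w,\hat C_\lambda w\rangle=\langle C_\lambda^{1/2}w_1,\xi\rangle\le\sqrt{2\mathcal E\,\cV_m}.
\end{equation}
Hence $\mathcal E\le32\cV_m$. The choice of $\lambda$ gives $\cV_m\le(3\sigma^2D+B^2/10)\lambda^\beta$. The theorem follows from \eqref{eq:split} and \eqref{eq:ustat}. \qed

\medskip
For Remark~\ref{rem:bags}, condition on the data. An average over $b$ random half-samples has conditional mean $\bar F_\lambda$, so using it increases the left side of \eqref{eq:ustat} by at most $\|C_\lambda^{1/2}w\|^2/b$. We have $C_\lambda\preceq(1+\kappa^2/\lambda)\hat C_\lambda$, and $\langle w,\hat C_\lambda w\rangle\le8\cV_m$ by \eqref{eq:bagenergy}. The increase is therefore at most $8\cV_m$.

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\subsection{Construction of the Kernel}

The space $\cY$ is a countable orthogonal sum of finite-dimensional blocks. For $w\in\cY$ we define a function $F_w:[0,1)\to\cY$ block by block, together with a diagonal operator $\Delta$. There are two kinds of blocks.

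\emph{Spike block of index $l\ge1$.} The block is $\mathbb R$, and
\[F_w(x):=l^{(1-1/\alpha)/2}\,\mathbf 1\{x<1/l\}\,w,\qquad\Delta:=l^{-1/\alpha}.\]

\emph{Subset block of index $n\ge4$.} Put
\[s:=n^{p/\alpha},\qquad M:=n^3,\qquad\nu_k:=\big(\min\{k+1,s\}/n\big)^{1/\alpha}\quad(k\ge0).\]
Divide $[0,s/n)$ into $M$ cells of equal length. The block has one coordinate $w_S$ for each $S\subseteq\{1,\dots,M\}$ with $|S|\le n$, and we set $w_S:=0$ for larger sets. If $|S|=k$ and $x$ lies in a cell $j\notin S$, define
\begin{equation}\label{eq:block}
F_w(x)_S:=\sqrt{\frac{n\nu_k}s}\,\Big(w_S-\sqrt{\frac s{k+1}}\,w_{S\cup\{j\}}\Big).
\end{equation}
For all other $x$, let $F_w(x)_S:=0$. Finally, $(\Delta w)_S:=\nu_{|S|}w_S$.

\begin{lma}\label{lm:kernel}
The space $\cG:=\{F_w:w\in\cY\}$ with $\|F_w\|_\cG:=\|w\|_\cY$ is a vRKHS. It satisfies assumptions 1--3, \textup{(CAP)} and \textup{(EMB)} with the constants in Theorem~\ref{th:lower}. For $0\le\gamma\le1$, different blocks are orthogonal in $[\cG]^\gamma$, and
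\begin{equation}\label{eq:equiv}
\tfrac14\langle w,\Delta^{1-\gamma}w\rangle\le\|[F_w]\|_\gamma^2\le4\langle w,\Delta^{1-\gamma}w\rangle .
\end{equation}
\end{lma}

\begin{proof}
Consider first $w$ in a subset block. The two terms of \eqref{eq:block} define functions with squared $L_2$ norms
\[
\sum_S\Big(1-\frac{|S|}M\Big)\nu_{|S|}w_S^2\qquad\text{and}\qquad\frac sM\sum_{S\ne\emptyset}\nu_{|S|-1}w_S^2 .
\]
For the second expression, note that a set of size $k+1$ arises from $k+1$ pairs $(S,j)$. Since $s/M\le n/M\le1/16$ and $\nu_k$ is nondecreasing, the triangle inequality gives \eqref{eq:equiv} for $\gamma=0$. Both $n/s$ and $n/(k+1)$ are at most $\nu_k^{-\alpha}$, and $S\mapsto S\cup\{j\}$ is injective on the sets not containing $j$. Hence, for every $x$,
\begin{equation}\label{eq:sup}
\|F_w(x)\|_\cY^2\le4\langle w,\Delta^{1-\alpha}w\rangle .
\end{equation}
On a spike block, $\|F_w\|_{L_2}^2=\Delta w^2$ and $F_w(x)^2\le\Delta^{1-\alpha}w^2$. Summing over blocks extends both estimates to all $w\in\cY$.

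It follows that $w\mapsto[F_w]$ is injective. Since $\Delta\preceq\Id$, evaluations have norm at most $2$. So $\cG$ is a vRKHS satisfying assumptions 1--3. Identify $\cG$ with $\cY$. Then $C$ is injective and block diagonal, and $\frac14\Delta\preceq C\preceq4\Delta$. The function $u\mapsto u^{1-\gamma}$ is operator monotone by the L\"owner--Heinz inequality, so the equality case of \eqref{eq:transfer} gives \eqref{eq:equiv}. With \eqref{eq:sup}, this also shows $\sup_x\|F_w(x)\|_\cY\le4\|[F_w]\|_\alpha$.

A block of either kind contributes at $x$ only if its index $i$ is at most $x^{-\alpha/(\alpha-p)}$. On that block, each eigenvalue $\nu$ of $\Delta$ is at least $i^{-1/\alpha}$, so $\nu^{1-\alpha}\le\min\{i,\lambda^{-\alpha}\}(\nu+\lambda)$. Summing \eqref{eq:sup} over the contributing blocks and using $\Delta+\lambda\Id\preceq4C_\lambda$ gives
\[
\Lambda_\lambda(x)\le16\min\big\{\lambda^{-\alpha},\,x^{-\alpha/(\alpha-p)}\big\}.
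\]
This proves (EMB). The integral of the right side over $(0,\infty)$ is $16(\alpha/p)\lambda^{-p}$, which proves (CAP).
\end{proof}

\subsection{Proof of Part 1}

Take $F$ in the spike block of index $2n$ with $\|[F]\|_\beta=B$. Then $\|[F]\|_\gamma^2=B^2(2n)^{-(\beta-\gamma)/\alpha}$. With probability $(1-\frac1{2n})^n\ge\frac12$, no covariate lies in $[0,\frac1{2n})$. On this event the targets $F$ and $-F$ generate the same data, and the estimate is at distance at least $\|[F]\|_\gamma$ from one of them. For one of the two signs, this happens with probability at least $1/4$. \qed

\subsection{Proof of Part 2}

Put
\[
c:=e^9,\qquad I_\alpha:=\int_0^\infty\log\big(1+c^2x^{-1/(2\alpha)}\big)\,dx,\qquad\eta:=\frac{p(1-2\alpha)}{4\alpha^2},\qquad t:=\frac{\eta\log n}{4I_\alpha}.
\]
Because $\alpha<1/2$, we have $I_\alpha<\infty$ and $\eta>0$. Let $l:=\lceil n/t\rceil$ and $\lambda_*:=l^{-1/\alpha}$. For large $n$,
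\[(t/(2n))^{1/\alpha}\le\lambda_*\le(t/n)^{1/\alpha}.\]

\paragraph{Step 1: the target and the event.} Let $F_*=F_{w^*}$, where $w^*$ has two nonzero coordinates. The first lies in the spike block of index $l$ and contributes exactly $B^2/2$ to $\|F_*\|_\beta^2$. The second lies in the subset block of index $n$ and is
\[w^*_\emptyset:=\vartheta,\qquad\vartheta^2:=B^2\nu_0^{\beta-1}/8 .\]
By \eqref{eq:equiv}, (SRC) holds. Let $u$ be the number of covariates in $[0,s/n)$. Consider the event that
\begin{itemize}
\item at most $8n/l$ covariates lie in $[0,1/l)$;
\item $|u-s|\le2\sqrt s$;
\item no cell of the subset block of index $n$ contains two covariates.
\end{itemize}
By Markov's inequality, Chebyshev's inequality and a union bound, these conditions fail with probabilities at most $1/8$, $1/4$ and $\binom n2/M\le1/8$. We work on this event, which has probability at least $1/2$ and does not depend on $\lambda$. Both the RLS objective and the squared $\gamma$-norm are sums over blocks, so it suffices to find, for each $\lambda$, one block with a large error.

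\paragraph{Step 2: large $\lambda$.} Let $\lambda\ge\lambda_*$. On the spike block, $C=\lambda_*$ and $\hat C\le8\lambda_*$. The error there equals the target multiplied by $\lambda/(\lambda+\hat C)\ge1/9$. Hence
\[\|[\hat F_\lambda]-F_*\|_\gamma^2\ge\frac{B^2}{162}\lambda_*^{\beta-\gamma},\]
which has the required order. From now on let $\lambda<\lambda_*$, and consider the subset block.

\paragraph{Step 3: reduction to a recurrence.} Let $U$ be the set of the $u$ occupied cells. In this block, the difference $g$ between $w^*$ and the RLS solution is the unique minimizer of
\[
\frac1s\sum_S\nu_{|S|}\sum_{j\in U\setminus S}\Big(g_S-\sqrt{\tfrac s{|S|+1}}\,g_{S\cup\{j\}}\Big)^2+\lambda(g_\emptyset-\vartheta)^2+\lambda\sum_{S\ne\emptyset}g_S^2 .
\]
For $j\in U$, the set $S$ is contained in $U$ if and only if $S\cup\{j\}$ is. Setting $g_S=0$ for all $S\not\subseteq U$ therefore cannot increase the objective, and so $g$ is supported on subsets of $U$. By uniqueness, $g$ is invariant under permutations of $U$. We may thus write
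\[g_S=\vartheta z_k\sqrt{k!/s^k}\qquad\text{for }S\subseteq U,\ |S|=k .\]
Define $\omega_k:=\binom uk k!/s^k=\prod_{i<k}\frac{u-i}s$, so that $\sum_{|S|=k}g_S^2=\vartheta^2\omega_kz_k^2$. There are $\binom uk(u-k)$ pairs $(S,j)$ with $S\subseteq U$, $|S|=k$ and $j\in U\setminus S$. The objective divided by $\vartheta^2$ therefore becomes
\[
\sum_{k=1}^u\nu_{k-1}\omega_k(z_{k-1}-z_k)^2+\lambda(z_0-1)^2+\lambda\sum_{k=1}^u\omega_kz_k^2 .
\]
Let $T_k:=\sum_{i=k}^u\omega_iz_i$. Differentiating in the direction $(\mathbf 1\{i\ge k\})_i$ gives
\begin{equation}\label{eq:rec}
T_0=1,\qquad z_{k-1}=z_k+\frac\lambda{\nu_{k-1}\omega_k}T_k\quad(1\le k\le u).
\end{equation}
If $z_u\le0$, backward induction gives $z_k\le0$ for all $k$, contradicting $T_0=1$. So $z_u>0$, and the same induction gives $z_0\ge z_1\ge\dots\ge z_u>0$.

\paragraph{Step 4: the weights.} Let $d:=\lfloor\sqrt s\rfloor$. For large $n$ we have $2d\le\min\{s,u\}$. If $k\le2d$, then $\omega_k$ is a product of at most $2\sqrt s$ factors in $[1-4/\sqrt s,\,1+2/\sqrt s]$. Moreover, $1+y\le e^y$ gives $\omega_k\le\exp\big(2k/\sqrt s-k(k-1)/(2s)\big)$ for all $k\le u$. Hence, for large $n$ and an absolute constant $c'$,
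\begin{equation}\label{eq:weights}
c^{-1}\le\omega_k\le c\quad(0\le k\le2d),\qquad\sum_{k=0}^u\omega_k\le c'\sqrt s .
\end{equation}

\paragraph{Step 5: the solution reaches level $d$.} Put $q_k:=(t/k)^{1/(2\alpha)}$. For $1\le k\le2d$ we have $\nu_{k-1}=(k/n)^{1/\alpha}$, so $\lambda/\nu_{k-1}\le q_k^2$. By \eqref{eq:rec} and \eqref{eq:weights},
\[z_{k-1}\le z_k+cq_k^2T_k,\qquad T_{k-1}\le T_k+cz_{k-1}.\]
Let $h_0:=0$ and $h_k:=\min\{k,1/q_k\}$, which is a nondecreasing sequence. We claim that $1+h_{k-1}\le(1+q_k)h_k$. If $h_k=k$, then $1+h_{k-1}\le k=h_k$. If $h_k=1/q_k$, then $1+h_{k-1}\le1+h_k=(1+q_k)h_k$.

Define $G_k:=T_k+ch_kz_k$. Using the claim and $h_kq_k\le1$,
\begin{align*}
G_{k-1}&\le T_k+c(1+h_{k-1})z_{k-1}\le T_k+c(1+q_k)h_k(z_k+cq_k^2T_k)\\
&\le\big(1+c^2q_k(1+q_k)\big)T_k+(1+q_k)\,ch_kz_k\le(1+c^2q_k)^2G_k .
\end{align*}
We have $G_0=1$, and comparison with the integral gives $\sum_{k\ge1}\log(1+c^2q_k)\le tI_\alpha$. Hence $G_{2d}\ge e^{-2tI_\alpha}=n^{-\eta/2}$.

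Since $z_k$ is nonincreasing, $T_d\ge T_{2d}+c^{-1}dz_{2d}$. On the other hand, $G_{2d}\le T_{2d}+2cdz_{2d}$. Therefore
\begin{equation}\label{eq:tail}
T_d\ge\frac{G_{2d}}{2c^2}\ge\frac{n^{-\eta/2}}{2c^2}.
\end{equation}

\paragraph{Step 6: the error.} By \eqref{eq:equiv}, the Cauchy--Schwarz inequality and \eqref{eq:weights},
\[
\|[\hat F_\lambda]-F_*\|_\gamma^2\ge\frac{\vartheta^2}4\nu_d^{1-\gamma}\sum_{k=d}^u\omega_kz_k^2\ge\frac{\vartheta^2\nu_d^{1-\gamma}T_d^2}{4c'\sqrt s}.
\]
Here $\nu_0=n^{-1/\alpha}$ and $\nu_d\ge\nu_0s^{1/(2\alpha)}$. Since $\gamma<\alpha$, we also have $s^{(1-\gamma-\alpha)/(2\alpha)}\ge s^{(1-2\alpha)/(2\alpha)}=n^{2\eta}$. Inserting \eqref{eq:tail} and the value of $\vartheta$ gives
\[
\|[\hat F_\lambda]-F_*\|_\gamma^2\ge\frac{B^2}{128c^4c'}\,\nu_0^{\beta-\gamma}\,s^{\frac{1-\gamma-\alpha}{2\alpha}}\,n^{-\eta}\ge\frac{B^2}{128c^4c'}\,n^{\eta}\,n^{-\frac{\beta-\gamma}\alpha}
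\]
for every $\lambda<\lambda_*$. For large $n$ this exceeds $(\log n/n)^{(\beta-\gamma)/\alpha}$. Together with Step~2, this proves Part~2. \qed

\section{Proof of Corollary~\ref{cor:sob}}\label{app:sob}

Let $\alpha:=d/(2r)$. The Gagliardo--Nirenberg inequality \citep[Theorem~5.8]{adams} states that $\|f\|_\infty\lesssim\|f\|_{L_2}^{1-\alpha}\|f\|_{W^{r,2}}^\alpha$ on $\Omega$. By Young's inequality, $\|f\|_\infty^2\lesssim\lambda^{-\alpha}(\|f\|_{L_2}^2+\lambda\|f\|_{W^{r,2}}^2)$ for all $\lambda>0$. Summing over the coordinates and using the bounds on the densities gives
\[\|F(x)\|_{\ell_2}^2\lesssim\lambda^{-\alpha}\big(\|F\|_{L_2(\pi;\ell_2)}^2+\lambda\|F\|_\cG^2\big).\]
So assumptions 1--3 hold, as do (EMB) and (CAP) with $p=\alpha$.

Up to equivalent norms, $[\cG]^0=\cW^0$ and $[\cG]^1=\cW^r$. For $0<\beta<1$, the space $[\cG]^\beta$ is the real interpolation space $[[\cG]^0,[\cG]^1]_{\beta,2}$ with an equivalent norm \citep[Section~2.2]{yangshi}. This interpolation method commutes with $\ell_2$-sums, because the squared quadratic $K$-functional is additive over coordinates. Hence $[\cG]^{s/r}=\cW^s$ for $0\le s\le r$, with equivalent norms. Apply case~1 of Theorem~\ref{th:upper} with $\beta=s/r$ and $\gamma=s'/r$. \qed

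\section{Auxiliary Results}\label{app:aux}

\begin{theo}[Bernstein's inequality; Theorem~26 of \citealp{fs}]\label{th:bern}
Let $\zeta_1,\dots,\zeta_n$ be independent and identically distributed in a separable Hilbert space. Suppose that $\E\|\zeta_1\|^\ell\le\frac12\ell!\,v^2H^{\ell-2}$ for all integers $\ell\ge2$. Then for $\tau\ge1$, with probability at least $1-2e^{-\tau}$,
\[
\Big\|\frac1n\sum_{i=1}^n\zeta_i-\E\zeta_1\Big\|^2\le\frac{32\tau^2}n\Big(v^2+\frac{H^2}n\Big).
\]
\end{theo}

\end{document}
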